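# Admissible and adaptive shrinkage priors for nonparametric Bayesian prediction of nonhomogeneous Poisson processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation and prediction for nonhomogeneous Poisson processes under the Kullback–Leibler loss. Komaki (2021) showed that an improper kernel mixture prior is dominated by an admissible shrinkage prior. His prior changes only the inference on the total mass, so it remains inconsistent away from the kernel mixture model. For positive Hölder kernels on a cube, we construct one improper prior that has the same domination and admissibility properties, for all observation and prediction periods, and is consistent at every intensity of finite entropy. At each intensity it keeps any prescribed fraction less than one of Komaki's risk reduction. For smooth kernels it also attains the minimax rate, without a logarithmic factor, on all Hölder classes simultaneously. For arbitrary kernels and fixed periods, we obtain an admissible dominating predictive density whose risk exceeds that of any given competitor by at most a logarithmic term.

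## 1. Prediction based on kernel mixture priors

Let $\lambda=wp$ be an intensity on a region $U\subset\mathbb R^d$, where $w>0$ and $p$ is an almost everywhere positive probability density. We observe a Poisson process $\boldsymbol x$ with intensity $s\lambda$. The aim is to estimate $\lambda$, or to predict an independent Poisson process $\boldsymbol y$ with intensity $t\lambda$. Put
$$D(f,g)=\int\Bigl(f\log\frac fg-f+g\Bigr),$$
with the same notation, without the integral, for positive numbers. The risk $R_s$ of an estimator $\hat\lambda$ is $\mathrm E\,D(\lambda,\hat\lambda)$. The risk $R_{s,t}$ of a predictive density is the expected divergence from the true density of $\boldsymbol y$ to it. For a prior $\pi$, the risks of the posterior mean and of the Bayesian predictive density are written $R_s(\lambda,\pi)$ and $R_{s,t}(\lambda,\pi)$.

Let $k(y,u)$ be a probability density in $y$ for each $u\in U$. Let $\mathcal M$ be the convex set of mixtures $\int k(\cdot,u)\bar\mu(du)$ over probability measures $\bar\mu$. Denote by $\Pi_0$ the law of this mixture when $\bar\mu$ is a Dirichlet process with finite base measure $\alpha$ of total mass $|\alpha|$. We assume throughout that $\Pi_0$ is concentrated on almost everywhere positive densities. Komaki (2021) introduced the priors
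$$\pi_{\alpha,\gamma}=w^{a-1}dw\,\Pi_0(dp),\qquad a:=|\alpha|-\gamma>0 .$$
The case $\gamma=0$ is a limit of gamma process priors. We write $\pi_{\mathrm K}=dw\,\Pi_0(dp)$ for the case $a=1$. His main results, proved under a differentiability condition on the risk, are the following.

**Theorem 1** (Komaki, 2021). *If $a>1$, the estimator and predictive density based on $\pi_{\mathrm K}$ dominate those based on $\pi_{\alpha,\gamma}$.*

**Theorem 2** (Komaki, 2021). *If $0<a\le1$, the estimator and predictive density based on $\pi_{\alpha,\gamma}$ are admissible.*

These results extend the finite-dimensional theory of Komaki (2004). Later work treats superharmonic priors for finitely many Poisson means (Li and Komaki, 2022) and Gamma models (Komaki, 2026; Li and Komaki, 2026).

The reduction of $R_s$ in Theorem 1 is at most $(a-1)/s$. Moreover, the estimate of $p$ never leaves $\mathcal M$, so that
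$$R_s(\lambda,\pi_{\mathrm K})\ge w\inf_{m\in\mathcal M}D(p,m)\quad\text{for all }s.\tag{1}$$
Away from $\mathcal M$, therefore, the risk does not tend to zero and the relative improvement vanishes.

Consistent and adaptive priors are known. See Belitser, Serra and van Zanten (2015) and Kirichenko and van Zanten (2015) for intensities, and Ghosal, Lember and van der Vaart (2008) for densities. Adding a nonparametric component to a working model is also an established idea (e.g. Wu et al., 2024). These results are asymptotic and do not give domination. Mixing $\Pi_0$ with a consistent prior controls the risk accumulated from the first observation onward. Domination for all $s$ and $t$ requires control of its increments, uniformly in $p$.

In the present paper we show that domination, admissibility and adaptation can be achieved by one prior. To our knowledge, no earlier prior is known to combine them. Section 2 constructs the prior and states the main results, Theorems 4–6. Section 3 treats arbitrary kernels, and Section 4 discusses sharpness and limitations. The proofs are collected in the appendices.

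## 2. Nonparametric Bayesian inference beyond kernel mixtures

### 2.1. Risks of Bayes estimators and predictive densities

Let $\Pi$ be a finite measure on positive densities, and let $z_1,z_2,\dots$ be independent with density $p$. Denote by $\hat p_n$ the posterior mean under $\Pi$ given $z_1,\dots,z_n$, and put
$$r_n(p,\Pi)=\mathrm E\,D(p,\hat p_n).$$
Let $\nu(dw)=w^{a-1}h(w)\,dw$, where $h\ge0$ is nonincreasing and equals 1 on $(0,1]$. Put $I_n(\tau)=\int w^ne^{-\tau w}\nu(dw)$ and $\hat w_\tau(n)=I_{n+1}(\tau)/I_n(\tau)$. Let $N_\tau$ be a Poisson counting process of rate $w$.

The next lemma is Komaki's integral representation. For these priors it needs no differentiability assumption.

**Lemma 1.** *For $\pi=\nu\times\Pi$, the following identities hold in $[0,\infty]$:*
$$R_s(\lambda,\pi)=\mathrm E\,D(w,\hat w_s(N_s))+w\,\mathrm E\,r_{N_s}(p,\Pi),\qquad R_{s,t}(\lambda,\pi)=\int_s^{s+t}R_\tau(\lambda,\pi)\,d\tau .$$

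From now on let $a>1$, and put $\psi(x)=x-\log(1+x)$. When $h\equiv1$ we have $\hat w_s(n)=(n+a)/s$. Since $\mathrm E(N_s+1)^{-1}=(1-e^{-sw})/(sw)$, replacing $\pi_{\alpha,\gamma}$ by $\pi_{\mathrm K}$ reduces $R_s$ by
$$G_s(w)=\frac{a-1}{s}e^{-sw}+w\,\mathrm E\,\psi\Bigl(\frac{a-1}{N_s+1}\Bigr)\ \ge\ \psi(a-1)\Bigl\{\frac{e^{-sw}}s+w\,\mathrm E\frac1{(N_s+1)^2}\Bigr\}.\tag{2}$$
The inequality holds because $\psi(x)\le x$ and $\psi(x)/x^2$ is decreasing. The reduction of $R_{s,t}$ is $G_{s,t}(w)=\int_s^{s+t}G_\tau(w)\,d\tau$.

Thus shrinking the total mass can pay for any change of $\Pi_0$ that raises $r_n$ by at most a small multiple of $(n+1)^{-2}$. We construct such a change.

### 2.2. Kernel mixture models and smoothness classes

In the rest of Section 2 we assume the following.

**Condition (K).** $U=[0,1]^d$, the measure $\alpha$ has a density bounded away from zero, and $K^{-1}\le k\le K$ for a constant $K$. For some $\sigma>0$, the functions $k(y,\cdot)$, $y\in U$, form a bounded subset of the Hölder space $C^\sigma(U)$.

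The von Mises kernel satisfies (K) for every $\sigma$. So does the Gaussian kernel restricted to $U$ and renormalized. Under (K), $\mathcal M$ is compact in the supremum norm, so the bound (1) is positive for every $p\notin\mathcal M$.

The parameter space $\Lambda$ consists of all $\lambda=wp$ with $\int p\log p<\infty$. These are exactly the intensities at which $\pi_{\alpha,\gamma}$ has finite risk. Define
$$\Delta(f,g)=\sup|\log f-\log g|,\qquad H(f,g)=\int(\sqrt f-\sqrt g)^2,$$
$$\Phi(\delta)=1+\sup_{g\in\mathcal M}\bigl[-\log\Pi_0\{m:\Delta(m,g)\le\delta/2\}\bigr].$$

**Lemma 2.** *For $0<\delta\le1/2$, we have $\Phi(\delta)\le C\delta^{-d/\sigma}\log(1/\delta)$. There is a set $\mathcal N_\delta\subset\mathcal M$ with at most $e^{\Phi(\delta)}$ elements such that every $m\in\mathcal M$ is within $\Delta$-distance $\delta$ of it.*

For $\beta,A>0$, put $l=\lceil\beta\rceil-1$. Let $\mathcal F(\beta,A)$ be the class of densities $p$ such that the derivatives of $\log p$ of orders $0,\dots,l$ are bounded by $A$, and those of order $l$ are $(\beta-l)$-Hölder with constant $A$. Distances in $U$ are taken in the maximum norm.

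**Lemma 3.** *There are densities $f_j$ and numbers $b_j\ge1$, $\epsilon_j>0$, $\ell_j$ $(j=1,2,\dots)$ with the following properties.*

1. *$|\log f_j|\le b_j$, and $\log f_j$ changes by at most 1 over distances at most $1/b_j$. Also $\epsilon_j\le\min(1/4,b_j^{-d})$, $\ell_j\ge e^{b_j}$ and $\sum_je^{-\ell_j}\le1$.*
2. *For each $\beta,A$ there is a constant $C$ such that, for every $p\in\mathcal F(\beta,A)$ and every integer $v\ge C$, some $j$ satisfies*
$$\Delta(p,f_j)\le2^{-v},\quad\epsilon_j=4^{-v},\quad b_j\le C,\quad\ell_j\le C2^{vd/\beta}.$$

### 2.3. Improper priors built on trees

We add point masses to $\Pi_0$. The danger is that an added density fits the data by chance although it predicts worse than some member of $\mathcal M$. Two devices prevent this.

First, a small bump keeps every added density away from $\mathcal M$, in the spirit of nonlocal priors (Johnson and Rossell, 2010). Second, every added density has children that lie between it and the members of $\mathcal M$, and a child takes over its posterior weight when it is harmful. The gain from such intermediate points is familiar in aggregation (Audibert, 2007).

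Fix $\kappa\in(0,1)$ and an exponent $\sigma_0$ for which (K) holds. Put
$$c=\min\{1,\kappa\psi(a-1)\},\qquad T=2^{2+d/\sigma_0}.$$
For $0<\epsilon\le1/4$, take concentric cubes in $U$ of volumes $\epsilon/(32K)$ and $\epsilon/(16K)$. Take a continuous function with values in $[0,1]$ that is 1 on the inner cube and 0 outside the outer cube, and normalize it to a density $\phi_\epsilon$. Then $\epsilon\phi_\epsilon\le32K$ everywhere, and $\epsilon\phi_\epsilon\ge16K$ on the inner cube.

The $j$th tree has the root
$$q_j^\circ=(1-\epsilon_j)f_j+\epsilon_j\phi_{\epsilon_j}.$$
To a node $q$ at depth $i\ge0$ of this tree we attach the numbers
$$\eta=2^{-i-2},\qquad\delta=\frac{\eta\epsilon_j}{512T},\qquad B=b_j+\log(132K^2),\qquad\theta=\frac{\eta}{32TB^3}.\tag{3}$$
They depend only on $(j,i)$, and we add the subscript $q$ when needed. The children of $q$ are the probability densities
$$q_g=\frac{\{(1-\eta)\sqrt q+\eta\sqrt g\}^2}{1-\eta(1-\eta)H(q,g)},\qquad g\in\mathcal N_\delta .\tag{4}$$
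Nodes are regarded as distinct even when their densities coincide.

With (3) evaluated at $(j,i)$, define
$$L_j=\sup_{i\ge0}\frac4{T^i\theta}\Bigl\{\ell_j+(i+1)\bigl(1+\Phi(\delta)\bigr)+\log\frac{4B}{c\,\theta^2\delta^2}\Bigr\}.$$
Here $1/(T^i\theta)=128TB^3\,2^{-i-id/\sigma_0}$, so $L_j$ is finite by Lemma 2. More precisely, if (K) holds with some $\sigma\ge\sigma_0$, then
$$L_j\le C\{\ell_j+\epsilon_j^{-d/\sigma}\log(1/\epsilon_j)\},\tag{5}$$
where $C$ depends on $j$ only through an upper bound on $b_j$.

Put $L_q=T^iL_j$ for a node at depth $i$ of tree $j$. The proposed prior is
$$\pi_*=dw\,\Pi(dp),\qquad\Pi=\Pi_0+\sum_qe^{-L_q}\,[q],\tag{6}$$
where $[q]$ is the unit mass at $q$ and the sum runs over all nodes. It depends on neither $s$ nor $t$.

A tree has at most $e^{i\Phi(\delta)}$ nodes at depth $i$, since $\Phi$ is nonincreasing. The definition of $L_j$ therefore gives
$$\sum_q\frac{4B_q}{\theta_q^2\delta_q^2}\,e^{-\theta_qL_q/4}\le c,\qquad L_q\ge\max\{4\Phi(\delta_q),\ell_j\}.\tag{7}$$
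In particular, $\Pi$ has total mass at most 2.

**Lemma 4.** *If $q$ is a node of tree $j$ and $m\in\mathcal M$, then*
$$|\log q|\le B_q,\qquad\Delta(q,m)\le B_q,\qquad H(q,m)\ge\epsilon_j/32 .$$
*If $q$ is not a root, then $q\ge1/(64K)$.*

Let $W_q$ be the posterior probability of the node $q$ given $z_1,\dots,z_n$. The next lemma is the key step. Its bound does not depend on $p$.

**Lemma 5.** *If $\int p\log(q/m)\le0$ for some $m\in\mathcal M$, then for all $n\ge0$,*
$$\mathrm E\,W_q\le\exp(-\theta_qL_q/4-\theta_q\delta_qn).$$

**Theorem 3.** *For every density $p$ with $\int p\log p<\infty$ and every $n\ge0$,*
$$r_n(p,\Pi)\le r_n(p,\Pi_0)+\frac c{(n+1)^2}.$$

### 2.4. Domination, admissibility and adaptation

The following three theorems concern the single prior (6), under (K) and $|\alpha|-\gamma>1$.

**Theorem 4.** *For all $\lambda\in\Lambda$ and all $s,t>0$,*

1. $R_{s,t}(\lambda,\pi_{\alpha,\gamma})-R_{s,t}(\lambda,\pi_*)\ge(1-\kappa)G_{s,t}(w)>0$;
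2. $R_s(\lambda,\pi_{\alpha,\gamma})-R_s(\lambda,\pi_*)\ge(1-\kappa)G_s(w)>0$.

**Theorem 5.** *For all $s,t>0$, the Bayesian predictive density and the generalized Bayes estimator based on $\pi_*$ are admissible.*

**Theorem 6.**

1. *For every $\lambda\in\Lambda$, both $R_s(\lambda,\pi_*)$ and $\sup_{t>0}R_{s,t}(\lambda,\pi_*)/t$ tend to zero as $s\to\infty$.*
2. *Let $\beta,A>0$, and suppose that (K) holds with some $\sigma>2\beta$. There is a constant $C$ such that, whenever $p\in\mathcal F(\beta,A)$, $sw\ge1$ and $t>0$,*
$$R_s(\lambda,\pi_*)\le Cw\,(sw)^{-\frac{2\beta}{2\beta+d}},\qquad R_{s,t}(\lambda,\pi_*)\le Ctw\,\{(s+t)w\}^{-\frac{2\beta}{2\beta+d}}.$$
*Up to constant factors, these bounds are the minimax risks over $\mathcal F(\beta,A)$, even when $w$ is known.*

Theorems 4 and 5 give $\pi_*$ the properties that Theorems 1 and 2 give $\pi_{\mathrm K}$. In addition, (1) and Theorem 6 show that
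$$R_s(\lambda,\pi_*)/R_s(\lambda,\pi_{\mathrm K})\to0\qquad\text{for every }\lambda\in\Lambda\text{ with }p\notin\mathcal M.$$

**Example.** Komaki (2021) uses a von Mises kernel on $[0,2\pi)$, with Lebesgue base measure and $\gamma=0$. After rescaling the interval, (K) holds for all $\sigma$, so Theorem 6 applies to all $\beta$. With $\kappa=0.01$, the prior $\pi_*$ keeps at least 99% of the risk reduction of $\pi_{\mathrm K}$ for every $\lambda$, $s$ and $t$. The intensity $2+|\sin u|$ is Lipschitz but is not a von Mises mixture. At this intensity the estimation risk of $\pi_{\mathrm K}$ is bounded away from zero, while that of $\pi_*$ is $O(s^{-2/3})$.

## 3. Prediction with general kernels

We now drop (K). The region, kernel and base measure are as in Section 1, and the parameter space is any set of almost everywhere positive integrable intensities. This covers the Gaussian kernel on $\mathbb R^d$.

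**Theorem 7.** *Let $a>1$, $\kappa\in(0,1)$ and $s,t>0$, and put $c'=\min\{1,\kappa\psi(a-1)t/(s+t)\}$. For every predictive density $Q'$ there is an admissible predictive density $Q$ such that, for all $\lambda$,*
$$R_{s,t}(\lambda,Q)\le\min\Bigl\{R_{s,t}(\lambda,\pi_{\alpha,\gamma})-(1-\kappa)G_{s,t}(w),\ \ R_{s,t}(\lambda,Q')+\log\frac{2(1+sw)}{c'}\Bigr\}.$$

For example, on $[0,1]^d$ let $Q'$ be the predictive density of Theorem 6 for the constant kernel. If $t/s$ is bounded away from zero, the logarithmic term is absorbed by the minimax rate. Then, whatever kernel defines $\pi_{\alpha,\gamma}$, the density $Q$ is admissible, improves on $\pi_{\alpha,\gamma}$, and attains the minimax rate for every $\beta$.

## 4. Discussion and Conclusion

An arbitrarily small part of the gain from shrinking the total mass suffices to remove the misspecification bias of a kernel mixture prior, with domination and admissibility preserved.

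Two restrictions are necessary, both by Theorem 2. If $a\le1$, nothing dominates $\pi_{\alpha,\gamma}$. The value $\kappa=0$ is also impossible: a procedure whose risk nowhere exceeds that of $\pi_{\mathrm K}$ has the same risk function, and is therefore subject to (1).

We have not determined whether a single prior with the properties of Section 2.4 exists without (K). The density in Theorem 7 depends on $(s,t)$ and is obtained nonconstructively. The constants in (6) were chosen to simplify the proofs, and the resulting weights are very small. A version suited to computation remains to be found.

## Appendix A. Proofs of Theorems and Lemmas

**Proof of Lemma 1.** The posterior is a product, and $D(wp,\hat w\hat p)=D(w,\hat w)+wD(p,\hat p)$. This gives the first identity.

The predictive risk is the sum of a term for the locations and a term for the count. By the chain rule and Tonelli's theorem, the location term is
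$$\sum_nr_n(p,\Pi)\Pr(N_s\le n<N_{s+t})=\int_s^{s+t}w\,\mathrm E\,r_{N_\tau}(p,\Pi)\,d\tau .\tag{8}$$
Given $n$ observed points, the predictive probability of $n'$ further points is $t^{n'}I_{n+n'}(s+t)/\{n'!\,I_n(s)\}$. Hence the count term is $J(s+t)-J(s)$, where
$$J(\tau)=\tau w(\log w-1)-\mathrm E\log I_{N_\tau}(\tau).$$
The bounds $e^{-\tau}/(n+a)\le I_n(\tau)\le\Gamma(n+a)\tau^{-n-a}$ and $\hat w_\tau(n)\le(n+a)/\tau$ justify termwise differentiation. It gives
$$J'(\tau)=w\log w-w-w\,\mathrm E\log\hat w_\tau(N_\tau)+\mathrm E\,\hat w_\tau(N_\tau)=\mathrm E\,D(w,\hat w_\tau(N_\tau)).\qquad\square$$

**Proof of Lemma 2.** We use moment matching, as in Ghosal and van der Vaart (2001). Fix $g\in\mathcal M$ with mixing measure $\bar\mu$, and fix $\zeta\in(0,1/2)$. Taylor expansion on small cubes shows that every $k(y,\cdot)$ is uniformly within $\zeta$ of one space of piecewise polynomials of dimension at most $C\zeta^{-d/\sigma}$. By Carathéodory's theorem, some probability measure with atoms $u_1,\dots,u_J$, $J\le C\zeta^{-d/\sigma}$, has the same integrals as $\bar\mu$ on this space. Its mixture is uniformly within $2\zeta$ of $g$. Write its weights as $e_i\prod_{l<i}(1-e_l)$, with $e_J=1$.

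By Sethuraman (1994), the Dirichlet process puts weights $V_i\prod_{l<i}(1-V_l)$ at points $U_i$, where $V_i\sim\mathrm{Beta}(1,|\alpha|)$ and $U_i\sim\alpha/|\alpha|$ are all independent. The event
$$|V_i-e_i|\le\zeta/J,\qquad|U_i-u_i|\le\zeta^{1/\min(\sigma,1)}\qquad(i\le J)$$
has probability at least $\exp\{-CJ\log(1/\zeta)\}$. On this event the two weight sequences differ by at most $2\zeta$ in $\ell^1$. Indeed, each is the law of the first success in a sequence of coin tosses, and the tosses can be coupled.

The random mixture is then uniformly within $C\zeta$ of $g$, hence within $CK\zeta$ in the metric $\Delta$. Taking $\zeta=\delta/(2CK)$ bounds $\Phi$.

Finally, take for $\mathcal N_\delta$ a maximal subset of $\mathcal M$ with mutual distances greater than $\delta$. The balls of radius $\delta/2$ about its points are disjoint, and each has mass at least $e^{-\Phi(\delta)}$. $\square$

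**Proof of Lemma 3.** Fix integers $l\ge0$ and $A,v,S\ge1$. Consider the classes $\mathcal F(\beta,A)$, $l<\beta\le l+1$, in which every $2^{-v}$-separated set for $\Delta$ has at most $e^S$ elements. These classes are nested, so their union has the same property. Choose a maximal $2^{-v}$-separated subset of the union.

For each $f$ in this subset, let $b$ be the least positive integer satisfying the two conditions on $\log f$ in part 1. Put $\epsilon=4^{-v}$ and $\ell=l+A+v+2S+e^b$, and keep $f$ if $\epsilon\le b^{-d}$. Enumerate all the entries kept. Then $\sum e^{-\ell}\le\sum_{l,A,v,S}e^{-l-A-v-S}<1$, which proves part 1.

By Kolmogorov and Tikhomirov (1961), a $2^{-v}$-separated subset of $\mathcal F(\beta,A)$ has at most $\exp(C2^{vd/\beta})$ elements. Use $\lceil A\rceil$ and $S=\lceil C2^{vd/\beta}\rceil$ to find $f$ with $\Delta(p,f)\le2^{-v}$. For $v\ge2$, the number $b$ of this $f$ is bounded in terms of $\beta$, $A$ and $d$. Hence $f$ is kept for large $v$, which proves part 2. $\square$

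**Proof of Lemma 4.** The denominator of (4) is the integral of the numerator, and lies in $[(1-\eta)^2,1]$. Thus
$$q_g\ge\max\{(1-\eta)^2q,\ \eta^2g\},\qquad\sup q_g\le(1-\eta)^{-2}\max(\sup q,K).$$
Since $\prod_{i\ge0}(1-2^{-i-2})\ge1/2$, every node of tree $j$ satisfies
$$e^{-b_j}/8\le q_j^\circ/4\le q\le4(e^{b_j}+32K)\le132Ke^{b_j}.$$
This gives the first two bounds. On the inner cube, $q\ge4K$ and $m\le K$, so $(\sqrt q-\sqrt m)^2\ge K$ there. This gives the third. A node of depth one is at least $1/(16K)$, so it and its descendants are at least $1/(64K)$. $\square$

**Proof of Lemma 5.** We omit the subscript $q$. Choose $g\in\mathcal N_\delta$ with $\Delta(m,g)\le\delta$, and put $\xi=\log(q/g)$ and $\chi=\log(q_g/q)$. Then $|\xi|\le B$ and $\int p\xi\le\delta$.

We first bound $\chi$ from below. The function $F(x)=\log(1-\eta+\eta e^{-x})+\eta x$ satisfies $F(0)=F'(0)=0$ and $F''(x)\ge\eta(1-\eta)e^{-|x|}$. Therefore
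$$F(x)\ge\eta(1-\eta)(e^{-|x|}-1+|x|)\ge\eta(1-\eta)\frac{x^2}{2+|x|}.$$
By (4), $\chi\ge-\eta\xi+2F(\xi/2)+\eta(1-\eta)H(q,g)$. Using $\eta\le1/4$, $B\ge4$, Lemma 4 and $\eta\epsilon_j/64=8T\delta$, we obtain
$$\chi\ge-\eta\xi+\frac{\eta\xi^2}{4B}+8T\delta .\tag{9}$$

Let $Z_n=\int\prod_{i\le n}f(z_i)\,\Pi(df)$, so that $W=e^{-L}\prod_iq(z_i)/Z_n$. The $\Pi_0$-ball about $g$ gives $Z_n\ge e^{-\Phi(\delta)-n\delta}\prod_ig(z_i)$. The child $q_g$ gives $Z_n\ge e^{-TL}\prod_iq_g(z_i)$. Hence
$$\log W\le-L+\Phi(\delta)+n\delta+\sum_i\xi(z_i),\qquad\log W\le TL-\sum_i\chi(z_i).$$
Combine these with weights $\theta$ and $\theta/(2T)$. The weights sum to less than one, $\log W\le0$, and $\Phi(\delta)\le L/4$. So
$$\log W\le-\frac{\theta L}4+\theta\delta n+\theta\sum_i\Bigl(\xi-\frac\chi{2T}\Bigr)(z_i).\tag{10}$$

Put $x=\theta\{1+\eta/(2T)\}\xi$. By (3), $|x|\le1/2$ and $x^2\le4\theta^2\xi^2\le\theta\eta\xi^2/(8TB)$. Thus (9) gives
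$$\theta\Bigl(\xi-\frac\chi{2T}\Bigr)\le x-x^2-4\theta\delta\le\log(1+x)-4\theta\delta .$$
It follows that
$$\int p\,e^{\theta\{\xi-\chi/(2T)\}}\le(1+2\theta\delta)e^{-4\theta\delta}\le e^{-2\theta\delta}.$$
Exponentiating (10) and using the independence of the $z_i$ completes the proof. $\square$

**Proof of Theorem 3.** Let $\hat m\in\mathcal M$ be the posterior mean under $\Pi_0$. Then $\hat p_n=(1-\sum_qW_q)\hat m+\sum_qW_q\,q$. By convexity,
$$D(p,\hat p_n)-D(p,\hat m)\le\sum_qW_q\int p\log\frac{\hat m}q .$$
Each integral is at most $B_q$. It can be positive only if $q$ satisfies the hypothesis of Lemma 5, and that hypothesis does not involve the data. Hence
$$r_n(p,\Pi)-r_n(p,\Pi_0)\le\sum_qB_q\,e^{-\theta_qL_q/4}e^{-\theta_q\delta_qn}.$$
For $0<x\le1$ we have $e^{xn}\ge(1+xn/2)^2\ge x^2(n+1)^2/4$. The result now follows from (7). $\square$

**Proof of Theorem 4.** By Lemma 1, Theorem 3 and (2),
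$$R_s(\lambda,\pi_*)-R_s(\lambda,\pi_{\mathrm K})\le cw\,\mathrm E(N_s+1)^{-2}\le\kappa G_s(w).$$
This is part 2. Integration over $[s,s+t]$ gives part 1. $\square$

**Proof of Theorem 5.** We follow Komaki (2004, 2021) in applying Blyth's method with the cutoffs of Brown and Hwang (1982). For $l\ge2$ let
$$h_l(w)=\min\{1,(1-\log w/\log l)_+\},\qquad\pi_l=h_l^2\,dw\,\Pi(dp).$$
By (7) and Lemma 4, $\int D(p,1)\,\Pi(dp)<\infty$. So the Bayes risks under $\pi_l$ are finite.

Write $P_n(w)=e^{-\tau w}(\tau w)^n/n!$ and $\mu_l(n)=\int P_nh_l^2\,dw$. Let $\hat w_l(n)$ be the posterior mean of $w$ under $\pi_l$ at time $\tau$. Since $(wP_n)'=(n+1-\tau w)P_n$, integration by parts gives
$$\mu_l(n)\Bigl\{\hat w_l(n)-\frac{n+1}\tau\Bigr\}=\frac2\tau\int wP_nh_lh_l'\,dw .$$
Using $D(x,y)\le(x-y)^2/y$ and the Cauchy–Schwarz inequality, we find
$$\sum_n\mu_l(n)\,D\Bigl(\hat w_l(n),\frac{n+1}\tau\Bigr)\le\frac4\tau\int\sum_n\frac{w^2P_n}{n+1}\,h_l'^2\,dw\le\frac4{\tau^2}\int wh_l'^2\,dw=\frac4{\tau^2\log l}.$$
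The priors $\pi_l$ and $\pi_*$ have the same factor $\Pi$. By Lemma 1, the excess Bayes risk under $\pi_l$ of the rule based on $\pi_*$ is therefore at most $8/(s^2\log l)$ for estimation and $8/(s\log l)$ for prediction.

In either problem, let $\varphi_l$ and $\varphi_*$ be the rules based on $\pi_l$ and $\pi_*$. Let $M_l$ and $M_*$ be the corresponding marginal densities of $\boldsymbol x$. The excess Bayes risk of an arbitrary rule $\varphi$ under $\pi_l$ equals
$$\int M_l(\boldsymbol x)\,D(\varphi_l(\boldsymbol x),\varphi(\boldsymbol x))\,d\boldsymbol x .$$
If the risk of $\varphi$ nowhere exceeds that of $\varphi_*$, this integral tends to zero. Now $M_l\to M_*>0$ and $\varphi_l\to\varphi_*$ pointwise. Fatou's lemma gives $\int M_*D(\varphi_*,\varphi)=0$. Hence $\varphi=\varphi_*$ almost everywhere, and the two risks coincide. $\square$

**Proof of Theorem 6.**

*Step 1: a Hellinger bound.* This step is a resolvability argument of the kind used by Barron and Cover (1991) and Zhang (2006). Fix $\delta\le1/2$ and a root $q^*$, and write $L^*=L_{q^*}$. Partition $\mathcal M$ into measurable cells, each within $\Delta$-distance $\delta$ of its point of $\mathcal N_\delta$.

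Let $f$ run over these points and all nodes. Let $\omega_f$ and $W_f$ be the prior and posterior masses of the corresponding cell or node. Since $\hat p_n\ge e^{-\delta}\sum_fW_ff$,
$$D(p,\hat p_n)\le\delta+\sum_fW_fD(p,f).\tag{11}$$
Write $f^{(n)}=\prod_if(z_i)$. Then $W_f\le W_f^{1/2}\le(e^{n\delta}\omega_ff^{(n)}/Z_n)^{1/2}$. By Jensen's inequality,
$$\frac n2\sum_fW_fH(p,f)\le\log\sum_fW_fe^{nH(p,f)/2}\le\frac{n\delta}2+\frac12\log\frac{p^{(n)}}{Z_n}+\log\sum_f\Bigl(\frac{\omega_ff^{(n)}}{p^{(n)}}\Bigr)^{1/2}e^{nH(p,f)/2}.$$
Since $\int\sqrt{pf}\le e^{-H(p,f)/2}$, the last sum has expectation at most $\sum_f\sqrt{\omega_f}$, which is at most $e^{\Phi(\delta)+1}$ by (7). Also $Z_n\ge e^{-L^*}(q^*)^{(n)}$. Hence
$$\mathrm E\sum_fW_fH(p,f)\le\delta+D(p,q^*)+\frac{L^*+2\Phi(\delta)+2}n .\tag{12}$$

To pass from $H$ to $D$ we use the standard inequality
$$x\log(x/y)-x+y\le\{2+\log_+(x/y)\}(\sqrt x-\sqrt y)^2 .\tag{13}$$
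With $z=\sqrt{x/y}$, it states that $\log z\le(z-1)(3z-1)/(4z-2)$ for $z\ge1$ and $\log z\le(z-1)(3z-1)/(2z^2)$ for $z\le1$. Both follow by differentiation.

*Step 2: consistency.* Let $\int p\log p<\infty$. Truncating $\log p$, smoothing it and renormalizing gives densities $p'\in\bigcup_A\mathcal F(1,A)$ with $D(p,p')$ arbitrarily small. By Lemma 3 and $q_j^\circ\ge(1-\epsilon_j)f_j$, we have $\inf_jD(p,q_j^\circ)=0$.

Fix $\zeta\in(0,1/2)$ and a root $q^*$ with $D(p,q^*)\le\zeta$. Put $B_0=\max(B_{q^*},2/\zeta)$. We divide the sum in (11) into three parts.

The terms with $D(p,f)\le3\zeta$ contribute at most $3\zeta$.

Next, let $q$ be a node with $D(p,q)>3\zeta$ and $B_q>B_0$. Under $p$, the variable $\log(q/q^*)$ has mean at most $-2\zeta$ and modulus at most $2B_q$. Since $\theta_q\le B_q^{-3}$, Hoeffding's lemma gives
$$\int p\,(q/q^*)^{\theta_q}\le\exp(-2\theta_q\zeta+2\theta_q^2B_q^2)\le e^{-\theta_q\zeta}.$$
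Hence $\mathrm EW_q\le\mathrm EW_q^{\theta_q}\le\exp(L^*-\theta_qL_q-n\theta_q\zeta)$. Also $D(p,q)\le D(p,1)+B_q$. By (7) and dominated convergence, the expected contribution of these nodes tends to zero.

All remaining $f$ satisfy $|\log f|\le B_0$. For $S\ge e^{B_0}$, (13) gives
$$D(p,f)\le(2+B_0+\log S)H(p,f)+\int_{p>S}p\,(\log p+B_0).$$
Taking $S$ large, we get $D(p,f)\le C_1H(p,f)+\zeta$, where $C_1\ge1$ does not depend on $f$ or $\delta$. Now choose $\delta=\zeta/C_1$, and apply (12) with a second root whose divergence from $p$ is at most $\zeta/C_1$.

Altogether $\limsup_nr_n(p,\Pi)\le7\zeta$. Thus $r_n(p,\Pi)\to0$. By Theorem 3, we also have $r_n(p,\Pi)\le D(p,1)+\log K+1$ for all $n$.

*Step 3: the rate.* Let $p\in\mathcal F(\beta,A)$, and let $n$ be large. All constants below are uniform in $p$. We may assume $\sigma\ge\sigma_0$. Choose $v$ with $2^v\le n^{\beta/(2\beta+d)}<2^{v+1}$. Put $\delta=4^{-v}$, and let $q^*$ be the root of the tree given by Lemma 3(2).

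Since $D(p,f_j)\le\Delta(p,f_j)^2$ when $\Delta(p,f_j)\le1$, we have
$$D(p,q^*)\le3\cdot4^{-v},\qquad q^*\ge e^{-2^{1-v}}p .$$
By (5), Lemma 2 and $\sigma>2\beta$,
$$L^*+\Phi(\delta)\le C2^{vd/\beta}\le Cn4^{-v}.$$
So the right side of (12) is at most $C4^{-v}$.

Put $\zeta=\min\{1/(64K),e^{-A}/24\}$. If $f\ge\zeta$, then $D(p,f)\le CH(p,f)$ by (13). These terms contribute at most $C4^{-v}$ to the expectation of (11).

By Lemma 4, every other $f$ is a root $q=q_j^\circ$, and then $f_j<2\zeta$ at some point. By Lemma 3(1), $f_j\le6\zeta\le p/4$ on a set of volume at least $b_j^{-d}$. The bump occupies volume at most $b_j^{-d}/16$. Therefore $H(p,q)\ge e^{-A}b_j^{-d}/8$. Since $L_q\ge e^{b_j}$, considering the cases $b_j\ge\log n$ and $b_j<\log n$ gives
$$L_q/2+nH(p,q)\ge n/(C\log^dn).$$
From $Z_n\ge\exp(-L^*-2^{1-v}n)\,p^{(n)}$ we obtain
$$\mathrm EW_q\le\mathrm EW_q^{1/2}\le\exp\bigl[\{L^*+2^{1-v}n-L_q-nH(p,q)\}/2\bigr]\le e^{-L_q/4}\,n^{-1}.$$
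The last step holds for large $n$, uniformly in $q$, because $L^*+2^{1-v}n=O(n^{1-\beta/(2\beta+d)})$. Since $D(p,q)\le A+B_q$, (7) shows that these roots contribute $O(1/n)$.

Using the uniform bound of Step 2 for small $n$, we conclude that
$$r_n(p,\Pi)\le C(n+1)^{-\rho}\quad(n\ge0),\qquad\rho=\frac{2\beta}{2\beta+d}.$$

*Step 4: return to the Poisson process.* For $\nu=dw$, Jensen's inequality gives
$$\mathrm E\,D\Bigl(w,\frac{N_s+1}s\Bigr)=\frac1s+w\,\mathrm E\log\frac{sw}{N_s+1}\le\frac1s .$$
Thus $R_s(\lambda,\pi_*)\le1/s+w\,\mathrm E\,r_{N_s}(p,\Pi)$. Part 1 follows from Step 2 and Lemma 1.

The upper bounds in part 2 follow from Step 3, Lemma 1 and the inequalities
$$\mathrm E(N_s+1)^{-\rho}\le(sw)^{-\rho},\qquad\int_s^{s+t}\tau^{-\rho}d\tau\le\frac{t(s+t)^{-\rho}}{1-\rho}.$$

*Step 5: lower bounds.* We use the classical hypercube bound given by Assouad's lemma (see Tsybakov, 2009, Chapter 2). For each $n\ge1$ there is a uniform prior $\Pi'$ on a finite subset of $\mathcal F(\beta,A)$ under which every density estimator based on $n$ observations has average $H$-risk at least $n^{-\rho}/C$. Since $D\ge H$, it follows that $\int r_i(p,\Pi')\,\Pi'(dp)\ge n^{-\rho}/C$ for all $i\le n$.

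Fix $w$ and take $n=\lceil2(s+t)w\rceil$. Then $\Pr(N_\tau\le n)\ge1/2$ for $\tau\le s+t$. By (8), the Bayes predictive risk is at least $tw\,n^{-\rho}/(2C)$. Similarly, with $n=\lceil2sw\rceil$, the Bayes estimation risk is at least $w\,n^{-\rho}/(2C)$. $\square$

**Proof of Theorem 7.** Let $N=N_s$ be the observed count, and let $Q_{\mathrm K}$ be the predictive density based on $\pi_{\mathrm K}$. By (2),
$$G_\tau(w)\ge\frac{\psi(a-1)}\tau\,\mathrm E\frac1{\max(N_\tau,1)}\ge\frac{\psi(a-1)}\tau\cdot\frac{1-e^{-\tau w}}{\tau w}\ge\frac{\psi(a-1)s}{\tau^2}\,\mathrm E\frac1{N+1}$$
for $\tau\ge s$. Integration gives $\kappa G_{s,t}(w)\ge c'\,\mathrm E(N+1)^{-1}$. Define
$$Q_0=e^{-c'/(N+1)}Q_{\mathrm K}+\bigl(1-e^{-c'/(N+1)}\bigr)Q' .$$
Keeping only the first term gives $R_{s,t}(\lambda,Q_0)\le R_{s,t}(\lambda,\pi_{\mathrm K})+\kappa G_{s,t}(w)$, which is the first bound. The second weight is at least $c'/\{2(N+1)\}$, so keeping only the second term and applying Jensen's inequality gives the second bound. By Appendix B, some admissible $Q$ has risk nowhere greater than that of $Q_0$. $\square$

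## Appendix B. Existence of an admissible improvement

We use the following theorem of Žitković (2010). Let $\mathcal C$ be a convex set of nonnegative random variables that is closed and bounded in probability. Then every family of closed convex subsets of $\mathcal C$ with the finite intersection property has nonempty intersection.

Let $P\otimes P'$ be the law of $(\boldsymbol x,\boldsymbol y)$ at one positive intensity. Let $\mathcal C$ consist of the functions $Q(\boldsymbol x,\boldsymbol y)\ge0$ with $\int Q(\boldsymbol x,\cdot)\,dP'\le1$ almost surely. This set is convex and bounded in $L^1$. It is closed in probability by Fatou's lemma.

Extend the risk to $\mathcal C$ by means of $D$. The integrand of $D$ is nonnegative, convex and lower semicontinuous. Hence the risk is convex in $Q$ and lower semicontinuous for convergence in probability. The sets
$$\mathcal C(Q_1)=\{Q\in\mathcal C:\ R_{s,t}(\lambda,Q)\le R_{s,t}(\lambda,Q_1)\text{ for all }\lambda\}$$
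are therefore nonempty, closed and convex. By the theorem above, every chain in the pointwise ordering of risks has a lower bound. Zorn's lemma gives a minimal element of $\mathcal C(Q_0)$.

Normalize this element to integrate to one in $\boldsymbol y$, replacing it by 1 where its integral is zero. This does not increase the loss, because $D(f,eg)=D(f,g)+e-1-\log e$ for probability densities $f,g$ and constants $e>0$. The result is an admissible predictive density in $\mathcal C(Q_0)$. $\square$
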